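\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage[T1]{fontenc}
\usepackage{palatino,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\etr}{e_{\mathrm{tr}}}
\newcommand{\efid}{e_{\mathrm{fid}}}
\newcommand{\Pg}{P_{\mathrm{g}}}
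\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Random coding exponents for decoupling are nearly optimal\\
on flagged states of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma derived random coding exponents for many quantum protocols from a R\'enyi version of
the decoupling theorem, and left open their distance from the reliability functions. The
decoupling exponent has since been doubled and shown to be exact for a Haar random unitary,
but this does not limit what the best unitary can do. We show that no further improvement is
possible in terms of R\'enyi conditional entropies alone. To every state
$\rho^{AR}\neq\pi^A\otimes\rho^R$, with $\pi^A$ maximally mixed, we associate states indexed
by an integer $q$ whose conditional entropies are those of $\rho$ plus $\log q$. For any fixed
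rate and $\eps>0$, and all large $q$, no map of that rate decouples many copies of such a
state with a trace-norm exponent exceeding the random coding exponent by more than $\eps$.
We obtain, at every rate and in the limit $q\to\infty$, the reliability functions of these
states for destroying correlations by classical randomness (in trace norm, with or without a
catalyst) and for fully quantum Slepian-Wolf (in fidelity, with or without prior entanglement).
\end{abstract}

\section{Introduction}

A random coding exponent says how fast the error of some protocol decays with the number of
copies. The reliability function says how fast the error of the best protocol decays. For
classical channels the two agree close to the capacity, while far from it one can improve on
random coding by expurgation \cite{gallager,sgb}.

Sharma \cite{sharma} obtained random coding exponents for a large part of the family tree of
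quantum protocols from one inequality. It bounds the average decoupling error, in trace norm,
by an exponential containing a R\'enyi conditional entropy of order $\alpha\in(1,2]$ with the
coefficient $(\alpha-1)/(2\alpha)$. He did not address how close the exponents are to the
reliability functions. Dupuis \cite{dupuis} raised the coefficient to $(\alpha-1)/\alpha$, and
Cheng, Dupuis and Gao \cite{cdg} also improved the term that depends on the map. When the
error is measured by relative entropy or by fidelity, Berta, Cheng and Yao \cite{bcy} reach
the coefficient $\alpha-1$, with the unoptimized conditional entropy. All these bounds stop at
$\alpha=2$.

The converses that we know of are of two kinds. The first kind concerns a given ensemble.
Cheng, Gao, Li and Qiu \cite{cglq} show that Dupuis' exponent is exact for a Haar random
unitary followed by a partial trace. Related results hold for random codebooks
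\cite{yagli-cuff} and four-wise independent hash functions \cite{regula-cheng}. They leave
room for better codes, and better codes sometimes exist \cite{hpw,cglq}. The second kind
holds for all protocols and is of the sphere-packing type, with the coefficient $\alpha-1$
and all $\alpha>1$ allowed; see Li and Yao \cite{li-yao}, and Regula and Tomamichel
\cite{regula-tomamichel} for privacy amplification. For fidelity, this matches random coding
up to a critical rate. For the trace norm, it generally leaves a gap even close to the optimal
rate.

Could a cleverly chosen unitary always use the orders $\alpha>2$? Could it always reach the
fidelity exponent in trace norm? We answer both questions in the negative. Given a state
$\rho^{AR}$, append a maximally mixed system of dimension $q$ to $A$, apply a random
permutation with phases, and tell the reference which one was applied. This \emph{flagged
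state} has the conditional entropies of $\rho$, shifted by $\log q$. We prove that at any
fixed rate, as $q\to\infty$, the exponent of the best protocol for many copies of the flagged
state tends to the random coding exponent. Only the trivial case $\rho=\pi^A\otimes\rho^R$ is
excluded. Thus the exponents of Refs.~\cite{dupuis,bcy} are the best ones that these entropies
can guarantee. We do not determine the reliability function of $\rho$ itself, which can be
larger, and the $q$ that we need depends on $\rho$, the rate and the accuracy.

The closest earlier result in spirit is the bound of Radhakrishnan and Ta-Shma \cite{rts} on
the entropy loss of classical extractors, where a randomly chosen source defeats every
extractor in one shot. The difficulty here is that $q$ stays fixed while the number $n$ of
copies grows, so the flags contain only $O(n)$ random bits. We use about $n/\log q$ of the
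copies as probes. Their flags convert any ability to guess the probed inputs into a lower
bound on the error, at a cost per probe that is only polylogarithmic in $q$. Guessing is
monotone in the state, unlike the error, so a change of measure as in Haroutunian's
sphere-packing argument \cite{haroutunian} can be applied to the other copies. A chain rule,
used as in the area theorem of coding theory \cite{akt}, then shows that the probed inputs can
be guessed well enough.

Section \ref{prelims} fixes the notation and defines the flagged states. Section
\ref{converse} proves the lower bound on the decoupling error. Sections \ref{destroy} and
\ref{fqsw} apply it to two of the protocols of Ref.~\cite{sharma}. The lemmas are stated and
proved in the appendices.

\section{Notation and Preliminaries}
\label{prelims}

We mostly use the notation of Ref.~\cite{sharma}. All systems are finite dimensional, $|A|$ is
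the dimension of $A$, and $\pi^A=\eye^A/|A|$. Logarithms and $\exp$ are to the base $2$. We
write $X\cdot\rho\equiv X\rho X^\dag$, $|x|^+\equiv\max\{x,0\}$, $[d]\equiv\{1,\dots,d\}$ and
$F(\rho,\sigma)\equiv\|\sqrt\rho\sqrt\sigma\|_1$. The maximally entangled state (MES) on $AA'$
is $\Phi^{AA'}$, and inverses are taken on the support. In the argument of a map, a bare $\pi$
fills all the inputs that are not otherwise specified.

\subsection{Super-operators}

We call a completely positive map $\cT^{A\to E}$ \emph{normalized} if $\tr\,\cT(\pi^A)=1$.
This covers all the completely positive and trace preserving (cptp) maps, as well as the map
$\cT_W(\sigma)\equiv(|A|/|B|)\,W\cdot\sigma$ of Ref.~\cite{sharma}, where $W^{A\to B}$ is a
partial isometry of rank $|B|$. With $\omega_\cT^{EA'}\equiv\cT(\Phi^{AA'})$, we define the
\emph{cost} of $\cT$ as
\begin{equation}
\Lambda(\cT)\equiv\log|A|+H(A'|E)_{\omega_\cT}.
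\end{equation}
The cost of a mixture of $M$ unitaries is at most $\log M$, and the cost of discarding a
system $A_2$ is at most $2\log|A_2|$ (Lemma \ref{l-cost}). Sharma's quantity $\Theta(\cT)$ is
$\min_\theta\log\tr[\omega_\cT^2(\theta^E)^{-1}]$, over states $\theta^E$ whose support
contains that of $\omega_\cT^E$. It satisfies $-\Theta(\cT)\le H(A'|E)_{\omega_\cT}$.

A pinching $\cM$ with $\nu$ projectors is a uniform mixture of $\nu$ unitaries, one of which
is $\eye$. Hence $\rho\le\nu\cM(\rho)$, and $\cM$ raises the entropy by an amount between $0$
and $\log\nu$.

\subsection{Information-theoretic quantities}

We use the sandwiched R\'enyi relative entropy
$D_\alpha(\rho\|\sigma)\equiv\frac1{\alpha-1}\log\tr
(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha$, with
$D_1=D$. See Ref.~\cite{tomamichel} for its data processing inequality, its monotonicity in
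$\alpha$, and the additivity of the conditional entropies. Throughout the paper,
$\rho^{AR}\ne\pi^A\otimes\rho^R$ is a fixed state, with $R$ restricted to the support of
$\rho^R$. Let
\begin{align}
I_\alpha&\equiv\min_{\sigma^R}D_\alpha(\rho^{AR}\|\pi^A\otimes\sigma^R)
=\log|A|-H_\alpha(A|R)_\rho,\\
I^\downarrow_\alpha&\equiv D_\alpha(\rho^{AR}\|\pi^A\otimes\rho^R)
=\log|A|-{}^{\downarrow}H_\alpha(A|R)_\rho .
\end{align}
Note that $I^\downarrow_\alpha\ge I_\alpha\ge I_1>0$ for $\alpha\ge1$. The two random coding
exponents are
\begin{equation}
\etr(r)\equiv\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}(r-I_\alpha),\qquad
\efid(r)\equiv\max_{1\le\alpha\le2}(\alpha-1)(r-I_\alpha^\downarrow).
\end{equation}

For a classical-quantum (cq) state $b^{XC}=\sum_x\ketbra{x}\otimes b_x$, the guessing
probability $\Pg(X|C)_b$ is the maximum of $\sum_x\tr\,b_xQ_x$ over $Q_x\ge0$ with
$\sum_xQ_x\le\eye$. The choice $Q_x=(b^C)^{-1/2}b_x(b^C)^{-1/2}$ gives
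\begin{equation}
\label{pgm}
\sum_x\big\|(b^C)^{-1/4}b_x(b^C)^{-1/4}\big\|_2^2\le\Pg(X|C)_b .
\end{equation}
For two states $b,b'$ on $XC$, the continuity bound of Ref.~\cite{winter} implies
\begin{equation}
\label{afw}
|H(X|C)_b-H(X|C)_{b'}|\le\|b-b'\|_1\log|X|+2 .
\end{equation}
For a finite set $S$ and a family of matrices $a=\{a_x:x\in[d]^S\}$, let
\begin{equation}
\chi(a)\equiv\Exp_z\Big\|\sum_xz(x)\,a_x\Big\|_1,\qquad z(x)\equiv\prod_{j\in S}z_j(x_j),
\end{equation}
where the $z_j(y)$, $j\in S$, $y\in[d]$, are independent uniform signs.

\subsection{Flagged states}

Since $\rho\ne\pi^A\otimes\rho^R$, there is a Hermitian $O^R$ with $\|O\|_\infty\le1$ such
that
\begin{equation}
\label{y0}
Y_0^A\equiv\tr_R\big[O^R(\rho^{AR}-\pi^A\otimes\rho^R)\big]\ne0 .
\end{equation}
The matrix $Y_0$ is Hermitian and traceless. For $q\in\mathbb N$, let $\hA$ consist of $A$ and
a $q$-dimensional system with maximally mixed state $\pi_q$, and let $d\equiv q|A|$. Let
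$\{\ket x:x\in[d]\}$ be the product of an eigenbasis of $Y_0$ with a basis of the second
system. Let $\bbG$ be the finite group of matrices that, in this basis, are a permutation
matrix times a diagonal matrix with entries in $\{\pm1,\pm i\}$. For $V$ uniform on $\bbG$, we
have $\Exp_V\,V\cdot Y=(\tr\,Y)\pi^{\hA}$.

\begin{definition}[Flagged state]
Let $G$ be a system with orthonormal basis $\{\ket V:V\in\bbG\}$ and let $\hR\equiv RG$. The
$q$-th flagged version of $\rho$ is
\begin{equation}
\hrho^{\hA\hR}\equiv\frac1{|\bbG|}\sum_{V\in\bbG}
\big[V\cdot(\rho^{AR}\otimes\pi_q)\big]\otimes\ketbra{V}^G .
\end{equation}
For a state $\tau$ on $A^mR^m$, the state $\htau$ is obtained by applying this operation
independently to each of the $m$ copies of $A$.
\end{definition}

The marginals are $\hrho^{\hA}=\pi^{\hA}$ and $\hrho^{\hR}=\rho^R\otimes\pi^G$. The quantities
$I_\alpha$ and $I_\alpha^\downarrow$, $\alpha\ge1$, are the same for $\hrho$ as for $\rho$.
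Indeed, by data processing we may take $\sigma^{\hR}$ classical on $G$. The unitary
$\sum_VV^\dag\otimes\ketbra V$ then fixes $\pi^{\hA}\otimes\sigma^{\hR}$ and takes $\hrho$ to
$\rho\otimes\pi_q\otimes\pi^G$. In particular, $\etr$ and $\efid$ do not depend on $q$.

For a given task and rate, let $\mathrm{error}_{q,n}$ be the infimum of the errors of the
protocols for $n$ copies of the $q$-th flagged state. We say that {\bf the reliability function
tends to $e$} if the limit inferior and the limit superior in $n$ of
$-\frac1n\log\mathrm{error}_{q,n}$ both tend to $e$ as $q\to\infty$.

\section{A converse to the decoupling theorem that spares no unitary}
\label{converse}

The sharpened form of Sharma's decoupling theorem reads as follows for flagged states. It is
Corollary 10 of Ref.~\cite{cdg}, together with
$H_\alpha(A'|E)_{\omega_\cT}\ge-\Theta(\cT)$ for $\alpha\le2$.

\begin{theorem}[Dupuis, 2023 \cite{dupuis}; Cheng \emph{et al}, 2024 \cite{cdg}]
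\label{t-ach}
Let $\cT^{\hA^n\to E}$ be normalized with $n\log d-\Theta(\cT)\ge nr$. For a Haar random
unitary $U$ on $\hA^n$,
\begin{equation}
\Exp_U\big\|\cT(U\cdot\hrho^{\otimes n})-\omega_\cT^E\otimes(\hrho^{\hR})^{\otimes n}\big\|_1
\le2\exp\{-n\,\etr(r)\}.
\end{equation}
\end{theorem}

Our main result is the following.

\begin{theorem}
\label{t-main}
Let $\rho^{AR}\ne\pi^A\otimes\rho^R$, $r\ge0$ and $\eps>0$. For every sufficiently large $q$
there is an $n_0$ with the following property. For all $n\ge n_0$, all systems $E$, all
normalized maps $\cT^{\hA^n\to E}$ with $\Lambda(\cT)\le nr$, all unitaries $U$ on $\hA^n$ and
all states $\sigma^E$,
\begin{equation}
\big\|\cT(U\cdot\hrho^{\otimes n})-\sigma^E\otimes(\hrho^{\hR})^{\otimes n}\big\|_1
\ge\exp\{-n[\etr(r)+\eps]\}.
\end{equation}
\end{theorem}

The two theorems match whenever $\Lambda(\cT)=n\log d-\Theta(\cT)$. By Lemma \ref{l-cost},
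this holds for partial traces and for uniform mixtures of orthogonal unitaries, with or
without a preceding $\cT_W$. We shall deduce Theorem \ref{t-main} from a more flexible
statement, which is used again in Section \ref{fqsw}.

\begin{definition}[Tilt]
A tilt consists of $m\in\mathbb N$, a number $p\in(0,1]$, a state $\tau$ on $A^mR^m$ and a
cptp map $\cP$ on $R^m$ that fixes $(\rho^R)^{\otimes m}$, such that
$\cP(\rho^{\otimes m})\ge p\,\tau$. Its parameters are
\begin{equation}
u\equiv-\frac{\log p}m,\qquad
v\equiv\frac1mD\big(\tau^{R^m}\|(\rho^R)^{\otimes m}\big),\qquad
w\equiv\log|A|-\frac1mH(A^m|R^m)_\tau .
\end{equation}
\end{definition}

We have $w\ge0$, and $0\le v\le u$ since $p\,\tau^{R^m}\le(\rho^R)^{\otimes m}$. Flagging is a
cptp map on $A^m$, so $\cP(\hrho^{\otimes m})\ge p\,\htau$ as well. Given a tilt, we group the
first $m\lfloor n/m\rfloor$ copies into blocks of $m$. For a set $I$ of blocks, $\hR_I$ denotes
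their reference systems, and
\begin{equation}
\xi_I^{E\hR_I}\equiv\cT(\htau^{\otimes I}\otimes\pi).
\end{equation}
This is a state because $\htau$ is maximally mixed on $\hA^m$.

\begin{theorem}
\label{t-tech}
Fix a tilt, $r\ge0$ and $\eps\in(0,1)$, and let $\mu\equiv u+\frac12|r-w|^+$. There is a
$\gamma>0$ such that the following holds for every sufficiently large $q$ and all
$n\ge n_0(q)$. For each normalized $\cT^{\hA^n\to E}$ with $\Lambda(\cT)\le nr$, there is a set
$I$ of $t\equiv\lceil(1-\eps)n/m\rceil$ blocks such that
\begin{equation}
\label{eta}
\eta\equiv\Big\|\Pi\cdot\cP^{\otimes I}\big[\cT(\hrho^{\otimes n})
-\sigma^E\otimes(\hrho^{\hR})^{\otimes n}\big]\Big\|_1\ge\exp\{-n[\mu+(w+3)\eps]\}
\end{equation}
for all states $\sigma^E$ and all projectors $\Pi$ on $E\hR_I$ with
$\tr\,\Pi\xi_I\ge1-\gamma$.
\end{theorem}

\begin{proof}
Let $c_0$ and $c_\tau\ge1$ be the constants of Lemmas \ref{l-probe} and \ref{l-block}. Neither
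depends on $q$. Define
\begin{equation}
\mu'\equiv\mu+(w+2)\eps,\quad\delta\equiv\frac{\eps}{2c_\tau},\quad
\sqrt\gamma\equiv\min\Big\{\delta,\frac{\eps}{16\mu'}\Big\},\quad
k\equiv\Big\lceil\frac{2\mu'n}{\log d}\Big\rceil .
\end{equation}
For large $n$ we have $k\log d\le4\mu'n$.

We first choose $I$. For any set $I$ of blocks, let
$g(I)\equiv D\big(\xi_I\|\omega_\cT^E\otimes(\htau^{\hR^m})^{\otimes I}\big)$. For a block
$i\notin I$ we have $\tr_{\hR_i}\xi_{I\cup\{i\}}=\xi_I$, and hence
\begin{equation}
\Delta(i|I)\equiv g(I\cup\{i\})-g(I)=D\big(\xi_{I\cup\{i\}}\|\xi_I\otimes\htau^{\hR^m}\big).
\end{equation}
By data processing, $\Delta(i|I)$ does not decrease when $I$ is enlarged. Add the blocks in a
uniformly random order, starting from $g(\emptyset)=0$. Each of the first $t$ increments has
mean at most that of the $(t+1)$-th. So there is an $I$ of size $t$ for which $g(I)$ is at most
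$t$ times the average of $\Delta(i|I)$ over $i\notin I$. We fix this $I$ and write
$C\equiv E\hR_I$.

Let $K$ be the set of copies outside the blocks of $I$, and let $J\subseteq K$ consist of
those that belong to some block. For large $n$, $|J|\ge\eps n/2$. Let $b^{X_KC}$ be the output
of $\cT$ when each block of $I$ is fed with $\htau$ and each $j\in K$ is fed with
$d^{-1}\sum_x\ketbra x^{\hA_j}\otimes\ketbra x^{X_j}$. Then $b^C=\xi_I$. Applying Lemma
\ref{l-block} to the map $Y\mapsto\cT(\htau^{\otimes I}\otimes Y\otimes\pi)$, with $Y$ on
block $i$, and averaging over $i\notin I$, we get
\begin{equation}
\label{gbound}
g(I)\le n\,c_\tau\bar P,\qquad\bar P\equiv\frac1{|J|}\sum_{j\in J}\Pg(X_j|C)_b .
\end{equation}

We next change the measure. Given $\Pi$, let $b'\equiv\Pi\cdot b/\tr\,\Pi\xi_I$. The gentle
measurement lemma gives $\|b-b'\|_1\le2\sqrt\gamma$. For $S\subseteq J$, a matrix $Y$ on the
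copies in $S$, and $x\in[d]^S$, define
\begin{equation}
\cL_S(Y)\equiv\Pi\cdot\cT\big([\cP(\hrho^{\otimes m})]^{\otimes I}\otimes Y\otimes\pi\big),
\qquad a_x\equiv d^{-|S|}\cL_S(\ketbra x).
\end{equation}
Writing the marginal of $b'$ on $X_SC$ as $\sum_x\ketbra x\otimes b'_x$, we have
\begin{equation}
\label{dominate}
a_x\ge p^t(1-\gamma)\,b'_x\ge\tfrac12\exp\{-nu\}\,b'_x,
\end{equation}
where we have used $\cP(\hrho^{\otimes m})\ge p\,\htau$, complete positivity, and $tm\le n$.

We now choose $S$, in two cases. Note that $k/|J|\le8\mu'/(\eps\log d)$, which is as small as
we like for large $q$.

Suppose first that $\bar P\ge2\delta$. Then the average guessing probability under $b'$ is at
least $2\delta-\sqrt\gamma\ge\delta$. Lemma \ref{l-joint} provides $S\subseteq J$ with
$k\le|S|\le2k$ and $\Pg(X_S|C)_{b'}\ge\delta^{4k}/4$. From \eqref{dominate} and Lemma
\ref{l-chaos},
\begin{equation}
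\label{case1}
\chi(a)\ge\tfrac18\,\delta^{4k}\exp\{-nu\}.
\end{equation}

Suppose instead that $\bar P<2\delta$, so that $g(I)\le\eps n$ by \eqref{gbound}. Take any
$S\subseteq J$ of size $k$. For large $n$,
\begin{align}
H(X_S|C)_{b'}&\le H(X_S|C)_b+2\sqrt\gamma\,k\log d+2\\
&\le H(X_K|C)_b+\eps n\\
&\le nr-tmw+g(I)+\eps n\le n[r-w+(w+2)\eps],
\end{align}
where the first inequality is \eqref{afw}, the second holds by the choice of $\gamma$ and
because $X_K$ is classical, and the third is Lemma \ref{l-entropy}. With
$L\equiv\lceil\log d\rceil$, \eqref{dominate} and Lemma \ref{l-chaos} give
\begin{equation}
\label{case2}
\chi(a)\ge\tfrac12(28L^2)^{-k}\exp\{-n[\mu+(w+1)\eps]\}.
\end{equation}

Since $k\le4\mu'n/\log d$ and $\log L=o(\log d)$, each of $\delta^{-4k}$, $(28L^2)^k$ and
$c_0^{2k}$ is at most $\exp\{\eps n/2\}$ for large $q$. In both cases, therefore,
$k\le|S|\le2k$ and $\chi(a)\ge2\exp\{-n\mu'\}$ for large $n$.

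Lastly, we trace out $\hR_j$, $j\in K\setminus S$, in \eqref{eta}. This gives
$\|\cL_S(\hrho^{\otimes S})-\varsigma\otimes(\hrho^{\hR})^{\otimes S}\|_1\le\eta$ for a matrix
$\varsigma$ on $C$. By Lemma \ref{l-probe},
\begin{equation}
2\exp\{-n\mu'\}\le\chi(a)\le d^{-k/2}+c_0^{2k}\eta\le\exp\{-n\mu'\}+\exp\{\eps n/2\}\,\eta ,
\end{equation}
and \eqref{eta} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
The unitary can be absorbed in $\cT$ without changing $\Lambda$ (Lemma \ref{l-cost}). By Lemma
\ref{l-tilt}, there is a tilt with $\mu\le\etr(r)+\eps/2$. Assuming $\eps<1$, apply Theorem
\ref{t-tech} to this tilt with $\eps/(2w+6)$ in place of $\eps$ and with $\Pi=\eye$. The claim
follows since $\cP^{\otimes I}$ does not increase the trace norm.
\end{proof}

\noindent{\bf Remark}: Let $R$ be trivial and $\rho^A\ne\pi^A$. Then
$I_\alpha=I_\alpha^\downarrow$, so $\etr(r)<\efid(r)$ for every $r>I_1$. For decoupling by a
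partial trace, the exponent $\efid(r)$ is achievable for $1-F^2$ (Theorem \ref{t-bcy} below).
Hence, at any given rate above $I_1$, however close to it, there is a finite $q$ for which the
\emph{optimal} exponents in trace norm and in fidelity are different.

\section{Destroying correlations by adding classical randomness}
\label{destroy}

\begin{definition}
A protocol of {\bf rate} at most $r$ for $n$ copies of $\hrho$ consists of $M\le\exp\{nr\}$
unitaries $U_i$ on $\hA^n$. Its {\bf error} is
\begin{equation}
\min_\sigma\Big\|\frac1M\sum_{i=1}^MU_i\cdot\hrho^{\otimes n}
-\sigma\otimes(\hrho^{\hR})^{\otimes n}\Big\|_1,
\end{equation}
where $\sigma$ is any state on $\hA^n$. A {\bf catalytic} protocol may first append a system
$A_0$ of any dimension in any state $\theta$, and may use unequal weights. The $U_i$ and
$\sigma$ are then defined on $\hA^nA_0$.
\end{definition}

The smallest achievable rate is $I(\hA:\hR)_{\hrho}=I_1$, as shown by Groisman \emph{et al}
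\cite{gpw}. We prove the following.

\begin{theorem}
\label{t-destroy}
Let $\rho^{AR}\ne\pi^A\otimes\rho^R$ and $r\ge0$. As $q\to\infty$, the reliability function at
rate $r$ for destroying the correlations of $\hrho$ tends to $\etr(r)$. The same is true if
catalytic protocols are allowed.
\end{theorem}

\begin{proof}
A catalytic protocol defines a cptp map of cost at most $\log M\le nr$ by Lemma \ref{l-cost},
so Theorem \ref{t-main} gives the converse. For achievability, let $2\log d\ge r$ and
$M=\lfloor\exp\{nr\}\rfloor$. Let $\cV_M$ be the uniform mixture of $M$ unitaries $V_i$ on
$\hA^n$ that are orthogonal in the trace inner product. By Lemma \ref{l-cost},
$n\log d-\Theta(\cV_M)=\log M$. Theorem \ref{t-ach} gives a $U$ such that the unitaries $V_iU$
have error at most $2\exp\{-n\,\etr(\frac1n\log M)\}$. The claim follows from the continuity
of $\etr$.
\end{proof}

\noindent{\bf Remark}: Let $\rho$ be an EPR pair, so that $I_\alpha=I_\alpha^\downarrow=2$ for
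all $\alpha\ge1$. The four Pauli matrices destroy its correlations exactly, and its reliability
function is infinite for $r\ge2$. The flagged states have the same $I_\alpha$ and
$I_\alpha^\downarrow$, and the sphere-packing expression
$\sup_{\alpha>1}(\alpha-1)(r-I_\alpha^\downarrow)$ is infinite for $r>2$. Yet their reliability
function tends to $(r-2)/2$ there. Note also that $q$ has to depend on $r$, since $d^2$
unitaries per copy destroy the correlations of $\hrho$ exactly.

\section{Fully quantum Slepian-Wolf (FQSW)}
\label{fqsw}

Let $\hat\Psi^{\hA B\hR}$ be a purification of $\hrho$, with $\hA$ held by Alice and $B$ by
Bob. We consider the protocol of Ref.~\cite{adhw}. As in Refs.~\cite{li-yao,bcy}, and unlike in
Ref.~\cite{sharma}, the error is measured by fidelity.

\begin{definition}
In an FQSW protocol of {\bf quantum communication rate} at most $\cR_Q$, Alice applies a cptp
map and sends a system $A_2$ with $\log|A_2|\le n\cR_Q$ to Bob. Bob applies a cptp map whose
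output is a copy of $\hA^nB^n$. The {\bf error} is $1-F^2$, where $F$ is the fidelity of the
joint state of this output and $\hR^n$ with $\hat\Psi^{\otimes n}$. In an {\bf assisted}
protocol, Alice and Bob also share an arbitrary pure state at the start.
\end{definition}

We do not demand any entanglement gain, which only strengthens the converse. The achievability
rests on the following case of Theorem 3 in Ref.~\cite{bcy}.

\begin{theorem}[Berta \emph{et al}, 2026 \cite{bcy}]
\label{t-bcy}
Let $\hA^n=A_1A_2$ and $\alpha\in(1,2]$. For a Haar random $U$ and a constant $c_\alpha$ that
depends only on $\alpha$,
\begin{equation}
\Exp_UD\big(\tr_{A_2}\,U\cdot\hrho^{\otimes n}\,\big\|\,
\pi^{A_1}\otimes(\hrho^{\hR})^{\otimes n}\big)
\le c_\alpha\exp\{-(\alpha-1)(2\log|A_2|-nI_\alpha^\downarrow)\}.
\end{equation}
\end{theorem}

The converse of Li and Yao \cite{li-yao} meets the resulting exponent up to the critical rate,
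at which the optimal $\alpha$ reaches $2$. For flagged states, in the limit of large $q$, we
remove this restriction.

\begin{theorem}
\label{t-fqsw}
Let $\rho^{AR}\ne\pi^A\otimes\rho^R$ and $\cR_Q\ge0$. As $q\to\infty$, the reliability function
of FQSW for $\hat\Psi$ at rate $\cR_Q$ tends to $\efid(2\cR_Q)$, with or without assistance.
\end{theorem}

\begin{proof}
Let $r\equiv2\cR_Q$. For achievability, let $\log d\ge\cR_Q$ and let $A_2$ consist of
$\lfloor n\cR_Q/\log d\rfloor$ copies of $\hA$. Since $1-F^2\le D$, Theorem \ref{t-bcy} and
Uhlmann's theorem give unassisted protocols with exponent at least $\efid(r)$.

For the converse, take an assisted protocol and let $\theta^{A_0}$ be Alice's part of the
shared state. Dilate her map to an isometry $W^{\hA^nA_0\to EA_2}$ and let
$\cT(Y)\equiv\tr_{A_2}W\cdot(Y\otimes\theta)$. By Lemma \ref{l-cost}, $\Lambda(\cT)\le nr$. Bob
does not act on $E\hR^n$, so Uhlmann's theorem and monotonicity give a state $\sigma^E$ with
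\begin{equation}
\label{uhl}
F\big(\cT(\hrho^{\otimes n}),\sigma^E\otimes(\hrho^{\hR})^{\otimes n}\big)\ge F .
\end{equation}
Fix a tilt and $\eps$, let $I$ be as in Theorem \ref{t-tech}, and let
$\kappa\equiv\sigma^E\otimes(\hrho^{\hR})^{\otimes tm}$ on $E\hR_I$. We claim that there is a
projector $\Pi$ such that, uniformly over the protocols,
\begin{equation}
\label{test}
\tr\,\Pi\xi_I=1-o(1),\qquad
\tr\,\Pi\kappa\le\exp\big\{-n\big[v+|w-r|^+-\eps(v+w)\big]+o(n)\big\}.
\end{equation}

If $w\le r$, the quantum Stein's lemma \cite{hiai-petz} for $t$ copies of $\tau^{R^m}$ against
$(\rho^R)^{\otimes m}$ provides $\Pi$. If $w>r$, the same lemma provides a projector $\Pi_0$
with $\tr\,\Pi_0\tau^{\otimes t}=1-o(1)$ and
\begin{equation}
\beta\equiv\tr\,\Pi_0(\pi^A\otimes\rho^R)^{\otimes tm}\le\exp\{-tm(v+w)+o(n)\}.
\end{equation}
The projector $\hat\Pi_0\equiv\sum_{V\in\bbG^{tm}}[V\cdot(\Pi_0\otimes\eye)]\otimes\ketbra V$
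satisfies $\tr\,\hat\Pi_0\htau^{\otimes t}=1-o(1)$ and
$\tr_{\hR_I}[\hat\Pi_0(\hrho^{\hR})^{\otimes tm}]=\beta\eye$. Let
$Z\equiv|A_2|\,\tr_{A_2}W\cdot\hat\Pi_0$, and let $\Pi$ project on the eigenvalues of $Z$ that
are at least $1/n$. Then $\tr\,\Pi\kappa\le n\,\tr\,Z\kappa\le n|A_2|^2\beta$. Moreover,
$W\cdot\hat\Pi_0\le Z\otimes\eye^{A_2}$, so
$\|(\eye-\Pi)W\hat\Pi_0\|_\infty\le n^{-1/2}$. For a purification $\ket\phi$ of
$\htau^{\otimes I}\otimes\pi\otimes\theta$, it follows that
\begin{equation}
\|(\eye-\Pi)W\ket\phi\|\le n^{-1/2}+\|(\eye-\hat\Pi_0)\ket\phi\|=o(1).
\end{equation}
This proves \eqref{test}.

Apply $\cP^{\otimes I}$ to both states in \eqref{uhl}. The second one is unchanged, and the
resulting states have purifications $\ket{\psi_1},\ket{\psi_2}$ with
$\|\ket{\psi_1}-\ket{\psi_2}\|^2\le h\equiv2(1-F^2)$. The quantity $\eta$ in \eqref{eta} thus
obeys
\begin{equation}
\eta\le\sqrt h\,\big(\|\Pi\ket{\psi_1}\|+\|\Pi\ket{\psi_2}\|\big)
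\le h+2\sqrt{h\,\tr\,\Pi\kappa},
\end{equation}
and so $h\ge\min\{\eta/2,\ \eta^2/(16\,\tr\,\Pi\kappa)\}$. We insert \eqref{eta} and
\eqref{test}, and let $n\to\infty$, $q\to\infty$ and $\eps\to0$, in this order. The exponent of
the error is then at most
\begin{equation}
\max\big\{\mu,\ 2\mu-v-|w-r|^+\big\}
=u+\max\big\{\tfrac12|r-w|^+,\ r+u-v-w\big\}\le u+|r+u-v-w|^+,
\end{equation}
where the inequality uses $v\le u$. By Lemma \ref{l-tilt}, the infimum of the last expression
over the tilts is at most $\efid(r)$.
\end{proof}

\section{Conclusions}

Any decoupling exponent that is valid for all states, and that depends only on the rate and on
the quantities $I_\alpha$ and $I_\alpha^\downarrow$, takes the same value on $\rho$ as on its
flagged versions. For $\rho\ne\pi^A\otimes\rho^R$, such an exponent is therefore at most $\etr$
in trace norm, and at most $\efid$ for FQSW in fidelity. In this sense the exponent in Sharma's
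decoupling theorem can be doubled and no more, and its range $\alpha\le2$ cannot be extended
once it is doubled, even if the unitary is chosen optimally. Our states have a very large
reference system. We do not know whether random coding is exactly optimal in trace norm, close
to the optimal rate, for a typical state of small dimension.

\appendix

\section{Computation of $\Lambda$ for some cases}

\begin{lemma}
\label{l-cost}
Let $\cT^{A\to E}$ be normalized and let $\theta$ be a state on $A_0$.
\begin{enumerate}
\item Preceding $\cT$ by a unitary does not change $\Lambda(\cT)$.
\item If $\cT(Y)=\tr_{A_2}W\cdot(Y\otimes\theta)$ with $W^\dag W=\eye$, then
$\Lambda(\cT)\le2\log|A_2|$.
\item If $\cT(Y)=\sum_{i=1}^Mp_i\,U_i\cdot(Y\otimes\theta)$ with unitaries $U_i$ and
probabilities $p_i$, then $\Lambda(\cT)\le\log M$.
\item Let $\cV_M$ be a uniform mixture of $M$ orthogonal unitaries on $B$. For
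$\tr_{A_2}\circ\cT_W^{A\to A_1A_2}$ and for $\cV_M\circ\cT_W^{A\to B}$, we have
$\Lambda=\log|A|-\Theta$, with $\Theta=\log(|A_1|/|A_2|)$ and $\Theta=\log(|B|/M)$
respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
A unitary on $A$ changes $\omega_\cT$ by a unitary on $A'$, which gives the first claim. In the
second case, $\Lambda(\cT)=2\log|A|-I(A':E)=I(A':A_2|E)\le2\log|A_2|$. In the third,
$H(EA')\le H(\theta)+\log M$ and $H(E)\ge\log|A|+H(\theta)$. In the last, $\omega_\cT$ is a
normalized projector of rank $|A_2|$ or $M$, and $\omega_\cT^E=\pi^E$. The choice
$\theta^E=\pi^E$ in the definition of $\Theta$ gives $\Theta\le-H(A'|E)$, and the reverse
inequality always holds.
\end{proof}

\section{Lemmata}

\begin{lemma}[Probes]
\label{l-probe}
Let $c_0\equiv1+8/\|Y_0\|_1$. Let $\cL$ be a linear map from the matrices on $\hA^S$ to those
on $C$ with $\|\cL(\pi)\|_1\le1$, and let $a_x\equiv d^{-|S|}\cL(\ketbra x)$. If
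$\|\cL(\hrho^{\otimes S})-\varsigma\otimes(\hrho^{\hR})^{\otimes S}\|_1\le\eta$ for some matrix
$\varsigma$ on $C$, then
\begin{equation}
\chi(a)\le d^{-|S|/2}+c_0^{|S|}\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cN$ be the cptp map that replaces the flag $G$ by $\pi^G$. It fixes $\hrho^{\hR}$ and
takes $\hrho$ to $\pi^{\hA}\otimes\hrho^{\hR}$. Fix a nonempty $S'\subseteq S$ and process the
difference in the hypothesis as follows. For $j\notin S'$, trace out $\hR_j$. For $j\in S'$,
apply $\mathrm{id}-\cN$ and then $Y\mapsto\tr_R[OY]$. The term containing $\varsigma$ vanishes,
and the trace norm grows by a factor of at most $2^{|S'|}$. With $Y_q\equiv Y_0\otimes\pi_q$,
and since the flags are classical, \eqref{y0} gives
\begin{equation}
\label{probe1}
\Exp_V\Big\|\cL\Big(\bigotimes_{j\in S'}(V_j\cdot Y_q)\otimes\pi\Big)\Big\|_1\le2^{|S'|}\eta .
\end{equation}

Let $\bar z_j\equiv d^{-1}\sum_yz_j(y)$ and
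$Z_j\equiv d^{-1}\sum_y[z_j(y)-\bar z_j]\ketbra y$. This matrix is traceless with entries at
most $2/d$ in modulus, so its $l$ largest entries sum to at most $2\min\{l,d-l\}/d$. The same
sum for $Y_q$ is concave in $l$, vanishes at $l=0$ and $l=d$, and has maximum $\|Y_0\|_1/2$.
It is therefore at least $\|Y_0\|_1\min\{l,d-l\}/(2d)$. So $Z_j$ is majorized by $cY_q$ with
$c\equiv4/\|Y_0\|_1$. Both matrices are diagonal, and hence $Z_j$ is a convex combination of
matrices $c\,\Sigma\cdot Y_q$ with permutation matrices $\Sigma$.

For $V_j$ uniform on $\bbG$ and independent of the signs, $V_j\cdot Z_j$ is distributed as
$Z_j$, and $V_j\Sigma$ is distributed as $V_j$. Convexity and \eqref{probe1} give
\begin{equation}
\Exp_z\Big\|\cL\Big(\bigotimes_{j\in S'}Z_j\otimes\pi\Big)\Big\|_1\le(2c)^{|S'|}\eta .
\end{equation}
Now expand $\sum_xz(x)a_x=\cL\big(\bigotimes_{j\in S}(Z_j+\bar z_j\pi)\big)$. The signs of
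different copies are independent and $\Exp|\bar z_j|\le d^{-1/2}$. The term without any $Z_j$
contributes at most $d^{-|S|/2}$, and the others contribute at most $(1+2c)^{|S|}\eta$ in
total.
\end{proof}

\begin{lemma}[A correlated block has a guessable input]
\label{l-block}
For each state $\tau$ on $A^mR^m$ there is a constant $c_\tau\ge1$, independent of $q$, with
the following property. For every normalized $\cL^{\hA^m\to C}$,
\begin{equation}
D\big(\cL(\htau)\,\|\,\cL(\pi)\otimes\htau^{\hR^m}\big)\le c_\tau\sum_{j=1}^mP_j,
\end{equation}
where $P_j$ is the guessing probability of the cq state with blocks
$b_{j,x}\equiv d^{-1}\cL(\ketbra x^{\hA_j}\otimes\pi)$.
\end{lemma}

\begin{proof}
We begin with one copy. Let $\cN$ be completely positive on $\hA$, let
$N_{xy}\equiv\cN(\ket x\!\bra y)$, and let $Y$ be Hermitian and traceless, with diagonal part
$Y_{\rm d}$ and off-diagonal part $Y_{\rm o}$. For independent $\zeta_x$ uniform on
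$\{\pm1,\pm i\}$, the variables $\zeta_x\bar\zeta_y$, $x\ne y$, are orthonormal and have mean
zero. A random permutation of the entries of $Y_{\rm d}$ has mean zero and covariance matrix at
most $\|Y_{\rm d}\|_2^2\,\eye/(d-1)$. Therefore
\begin{equation}
\label{second}
\Exp_V\|\cN(V\cdot Y)\|_2^2
\le\frac{\|Y_{\rm o}\|_2^2}{d(d-1)}\sum_{x\ne y}\|N_{xy}\|_2^2
+\frac{\|Y_{\rm d}\|_2^2}{d-1}\sum_x\|N_{xx}\|_2^2
\le\frac{\|Y\|_2^2}{d-1}\sum_x\|N_{xx}\|_2^2 .
\end{equation}
The second inequality uses $\|N_{xy}\|_2^2\le\|N_{xx}\|_2\|N_{yy}\|_2$. This follows from
H\"older's inequality, because complete positivity gives
$N_{xy}=N_{xx}^{1/2}\Gamma N_{yy}^{1/2}$ for a contraction $\Gamma$.

Since $\tau-\pi\otimes\tau^{R^m}$ has zero partial trace over $A^m$, it is a finite sum of
terms $Y_1\otimes\dots\otimes Y_m\otimes Z$ of the following form. One factor $Y_j$ is
Hermitian and traceless with $\|Y_j\|_\infty\le1/|A|$, the others satisfy
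$0\le Y_i\le\pi^A$, and $Z$ lives on the support of $\tau^{R^m}$. Indeed, such products span
all the matrices on $A^m\otimes\operatorname{supp}\tau^{R^m}$ with zero partial trace. This
decomposition does not involve $q$.

Let $\xi\equiv\cL(\pi)$ and $\widetilde\cL(Y)\equiv\xi^{-1/4}\cdot\cL(Y)$. Take one term and
fix $V_i$ for all $i\ne j$. The map
$\cN(Y)\equiv\widetilde\cL\big(Y\otimes\bigotimes_{i\ne j}V_i\cdot(Y_i\otimes\pi_q)\big)$ is
completely positive, and $0\le N_{xx}\le d\,\xi^{-1/4}b_{j,x}\xi^{-1/4}$. As
$\|Y_j\otimes\pi_q\|_2^2\le1/d$, \eqref{second} and \eqref{pgm} give
\begin{equation}
\label{oneterm}
\Exp_V\Big\|\widetilde\cL\Big(\bigotimes_{i=1}^mV_i\cdot(Y_i\otimes\pi_q)\Big)\Big\|_2^2
\le\frac d{d-1}P_j\le2P_j .
\end{equation}
With $\kappa\equiv\xi\otimes\htau^{\hR^m}$, whose support contains that of $\cL(\htau)$, we
have
\begin{equation}
D(\cL(\htau)\|\kappa)\le D_2(\cL(\htau)\|\kappa)
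=\log\big(1+\|\kappa^{-1/4}\cdot[\cL(\htau)-\kappa]\|_2^2\big).
\end{equation}
The squared norm is the mean over $V$ of the squared $2$-norm of the sum of the matrices in
\eqref{oneterm}, each tensored with its $(\tau^{R^m})^{-1/4}\cdot Z$. The Cauchy-Schwarz
inequality over the finitely many terms completes the proof.
\end{proof}

\begin{lemma}[Entropy of the remaining inputs]
\label{l-entropy}
In the notation of the proof of Theorem \ref{t-tech},
\begin{equation}
H(X_K|C)_b\le\Lambda(\cT)-tmw+g(I).
\end{equation}
\end{lemma}

\begin{proof}
Write $\cT(Y)=\tr_{E'}W\cdot Y$ for a matrix $W^{\hA^n\to EE'}$, and let
$\ket\phi^{\hA_I\hR_IB'}$ purify $\htau^{\otimes I}$. Consider the unit vector
$W\ket\phi\ket\Phi^{\hA_KA'_K}$. Measuring $A'_K$ in the basis $\{\ket x\}$ and discarding
$E'B'$ produces $b$. The measurement is a pinching with $d^{|K|}$ projectors, so
\begin{equation}
\label{ent1}
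H(X_KC)_b-|K|\log d\le H(A'_KC)=H(E'B')\le H(E')+H(B').
\end{equation}
The input of $W$ is maximally mixed, and hence $H(E')=H(\omega_\cT^{EA'})$.

We claim that $H(B')\le tH(\htau)$. (For cptp $\cT$, this is an equality.) The state of $B'$ is
$f(\Gamma)\equiv\tr_{\hA_I\hR_I}[\Gamma\phi]$, where
$\Gamma\equiv\tr_{\hA_K}[W^\dag W\pi^{\hA_K}]$ and $\tr\,\Gamma\pi=1$. For $U\in\bbG^{tm}$, the
state $\htau^{\otimes I}$ is invariant under $U$ combined with the relabelling
$\ket V\mapsto\ket{UV}$ of the flags. This combined unitary thus acts on $\ket\phi$ as a
unitary on $B'$, and so $f(U^\dag\Gamma U)$ and $f(\Gamma)$ have the same entropy. The mean of
$U^\dag\Gamma U$ is $\eye$. By concavity, $H(B')\le H(f(\eye))=tH(\htau)$.

Next, $\log\htau^{\hR^m}$ acts trivially on the flags. Tracing out the flags of $\htau$ leaves
$\pi\otimes\tau^{R^m}$, so the marginal of $\xi_I$ on the systems $R$ is
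$(\tau^{R^m})^{\otimes I}$. The definition of $g(I)$ now gives
\begin{equation}
\label{ent2}
H(C)_b=H(\omega_\cT^E)+tH(\htau^{\hR^m})-g(I).
\end{equation}
Subtract \eqref{ent2} from \eqref{ent1}, and use $H(\htau)-H(\htau^{\hR^m})=m\log d-mw$ and
$|K|+tm=n$.
\end{proof}

\begin{lemma}[Guessing several inputs at once]
\label{l-joint}
Let $b^{X_JC}$ be a cq state for which the average of $\Pg(X_j|C)_b$ over $j\in J$ is at least
$\delta$. Let $k$ be a positive integer with $6k\le\delta^2|J|$. Then there is an
$S\subseteq J$ with $k\le|S|\le2k$ and $\Pg(X_S|C)_b\ge\delta^{4k}/4$.
\end{lemma}

\begin{proof}
Let $\{Q_{j,y}\}_y$ be an optimal measurement for $X_j$, let
$Q_j\equiv\sum_y\ketbra y^{X_j}\otimes Q_{j,y}$, and let $\bar Q$ be the average of the $Q_j$.
Then $0\le Q_j\le\eye$, and Jensen's inequality gives $\tr\,b\,\bar Q^{2k}\ge\delta^{2k}$. The
left side is the mean of $\tr\,b\,Q_{j_1}\cdots Q_{j_{2k}}$ over a uniformly random word in
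$J^{2k}$, and each of these traces has modulus at most $1$. The word has at most $k$ distinct
letters with probability at most
\begin{equation}
\binom{|J|}k\Big(\frac k{|J|}\Big)^{2k}\le\Big(\frac{3k}{|J|}\Big)^k\le\frac{\delta^{2k}}2 .
\end{equation}
So some word, with a set $S$ of more than $k$ distinct letters, has a product $\Gamma$ with
$|\tr\,b\,\Gamma|\ge\delta^{2k}/2$. By the Cauchy-Schwarz inequality,
$\tr\,b\,\Gamma^\dag\Gamma\ge\delta^{4k}/4$.

We have $\Gamma=\sum_x\ketbra x^{X_S}\otimes\Gamma_x$ with
$\Gamma_x=Q_{j_1,x_{j_1}}\cdots Q_{j_{2k},x_{j_{2k}}}$. Since $\sum_yQ_{j,y}^2\le\eye$, the
products $Q_{j_1,y_1}\cdots Q_{j_{2k},y_{2k}}$, over all $(y_1,\dots,y_{2k})$, are the Kraus
operators of a trace non-increasing map. The $\Gamma_x$ form a subfamily of these. Hence
$\sum_x\Gamma_x^\dag\Gamma_x\le\eye$, and $\{\Gamma_x^\dag\Gamma_x\}$ is the required
measurement.
\end{proof}

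The next lemma assigns a code length $l$ to each value of $X$ in the presence of quantum side
information. Its overhead does not depend on $|C|$, which is why the output system and the
catalyst can be arbitrarily large in our theorems.

\begin{lemma}[Code lengths]
\label{l-kraft}
Let $b^{XC}$ be a cq state with $|X|=d\ge2$, and let $L\equiv\lceil\log d\rceil$. For each $x$
there are projectors $\Pi_{x,l}$, $l\in[L]$, summing to the projector on the support of $b^C$,
such that
\begin{equation}
\sum_x\Pi_{x,l}\le2^l\eye,\qquad\sum_{x,l}l\,\tr\,b_x\Pi_{x,l}\le H(X|C)_b+\log L+8 .
\end{equation}
\end{lemma}

\begin{proof}
We work on the support of $\xi\equiv b^C$. For $j\ge0$, let $P_j$ project on the eigenvalues of
$\xi$ in $(2^{-j-1},2^{-j}]$. Let $\cM$ be the pinching by the $P_j$, and let $\cM'$ be the
coarser pinching that merges all the $j$ with the same residue modulo $8L$. Since
$0\le b_x\le\xi$, we have $b_x=\xi^{1/2}\Gamma_x\xi^{1/2}$ with $\|\Gamma_x\|_\infty\le1$. For
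$j<j'$,
\begin{equation}
\|P_jb_xP_{j'}\|_1\le\|P_j\xi^{1/2}\|_1\|\xi^{1/2}P_{j'}\|_\infty
\le\sqrt2\;2^{-(j'-j)/2}\,\tr\,P_j\xi .
\end{equation}
Summing over $x$ and over the pairs $j\ne j'$ with equal residues, we get
$\|\cM'(b)-\cM(b)\|_1\le2\sqrt2\,d/(d^4-1)\le1/d$. The map $\cM'$ has at most $8L$ projectors
and fixes $\xi$. Together with \eqref{afw}, this gives
\begin{equation}
H(X|C)_{\cM(b)}\le H(X|C)_{\cM'(b)}+3\le H(X|C)_b+\log L+6 .
\end{equation}

Let $\widetilde\xi\equiv\sum_j2^{-j}P_j$, so that $\xi\le\widetilde\xi\le2\xi$. It commutes with
$\cM(b_x)$. The matrices $Q_x\equiv\widetilde\xi^{-1}\cM(b_x)\ge0$ satisfy $\sum_xQ_x\le\eye$
and
\begin{equation}
-\sum_x\tr\,\cM(b_x)\log Q_x\le H(X|C)_{\cM(b)}+1 .
\end{equation}
For $l<L$, let $\Pi_{x,l}$ project on the eigenvalues of $Q_x$ in $(2^{-l},2^{1-l}]$, and let
$\Pi_{x,L}$ project on those in $[0,2^{1-L}]$. The first claim follows from
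$\Pi_{x,l}\le2^lQ_x$ if $l<L$, and from $d\le2^L$ if $l=L$. The $\Pi_{x,l}$ commute with the
$P_j$, so $\tr\,b_x\Pi_{x,l}=\tr\,\cM(b_x)\Pi_{x,l}$. On the support of $Q_x$, which is that of
$\cM(b_x)$, we have $\sum_ll\,\Pi_{x,l}\le\eye-\log Q_x$. The second claim follows.
\end{proof}

\begin{lemma}[Lower bounds on $\chi$]
\label{l-chaos}
Let $b^{X_1\cdots X_kC}$ be a cq state with blocks $b_x$, $x\in[d]^k$, where $d\ge2$. Let
$L\equiv\lceil\log d\rceil$ and let $a_x\ge b_x$ for all $x$. Then
\begin{equation}
\chi(a)\ge\Pg(X_1\cdots X_k|C)_b,\qquad
\chi(a)\ge(28L^2)^{-k}\exp\big\{-\tfrac12H(X_1\cdots X_k|C)_b\big\}.
\end{equation}
\end{lemma}

\begin{proof}
For a measurement $\{Q_x\}$, the matrix $\sum_xz(x)Q_x$ has operator norm at most $1$, and the
$z(x)$ are orthonormal. So $\chi(a)\ge\sum_x\tr\,Q_xa_x\ge\sum_x\tr\,Q_xb_x$, which is the
first claim.

For the second claim, we use the noncommutative Khintchine inequality of Lust-Piquard and
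Pisier \cite{lpp}, with the constant of Haagerup and Musat \cite{hm}. For matrices $A_y$ and
independent uniform signs $z(y)$, it states that
\begin{equation}
\sqrt3\;\Exp_z\Big\|\sum_yz(y)A_y\Big\|_1\ge\inf_{A_y=A'_y+A''_y}
\Big\{\tr\Big(\sum_yA_y'^{\dag}A'_y\Big)^{1/2}+\tr\Big(\sum_yA''_yA_y''^{\dag}\Big)^{1/2}\Big\}.
\end{equation}
By H\"older's inequality, the right side is at least $\lambda^{-1/2}|\sum_y\tr\,A_yB_y|$ for all
Hermitian $B_y$ with $\sum_yB_y^2\le\lambda\eye$. Let the $A_y$ be Hermitian and let $\Pi_y$ be
projectors with $\sum_y\Pi_y\le\lambda\eye$. Taking $B_y=\operatorname{sgn}(\Pi_y\cdot A_y)$,
for which $B_y^2\le\Pi_y$, we get
\begin{equation}
\label{khin}
\Exp_z\Big\|\sum_yz(y)A_y\Big\|_1\ge(3\lambda)^{-1/2}\sum_y\|\Pi_y\cdot A_y\|_1 .
\end{equation}

We proceed by induction on $k$. For $k=0$ the claim is $\|a\|_1\ge1$. For $k\ge1$, write
$x=(y,x')$ and take the projectors $\Pi_{y,l}$ of Lemma \ref{l-kraft} for the marginal
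$b^{X_1C}$. The numbers $p_{y,l}\equiv\sum_{x'}\tr\,\Pi_{y,l}b_{y,x'}$ form a probability
vector. When $p_{y,l}>0$, let $h_{y,l}$ be the entropy $H(X_2\cdots X_k|C)$ of the cq state with
blocks $\Pi_{y,l}\cdot b_{y,x'}/p_{y,l}$. Then $\sum p_{y,l}h_{y,l}$ is the entropy
$H(X_2\cdots X_k|X_1C)$ after the pinching by the $L$ projectors
$\sum_y\ketbra y\otimes\Pi_{y,l}$. It is therefore at most $H(X_2\cdots X_k|X_1C)_b+\log L$.
By Lemma \ref{l-kraft} and the chain rule,
\begin{equation}
\label{lengths}
\sum_{y,l}p_{y,l}(l+h_{y,l})\le H(X_1\cdots X_k|C)_b+2\log L+8 .
\end{equation}
We now have
\begin{align}
\chi(a)&\ge\frac1{\sqrt3L}\sum_{y,l}2^{-l/2}\,\chi\big(\{\Pi_{y,l}\cdot a_{y,x'}\}_{x'}\big)\\
&\ge\frac{(28L^2)^{-(k-1)}}{\sqrt3L}\sum_{y,l}p_{y,l}\exp\big\{-\tfrac12(l+h_{y,l})\big\}\\
&\ge\frac{(28L^2)^{-(k-1)}}{16\sqrt3L^2}\exp\big\{-\tfrac12H(X_1\cdots X_k|C)_b\big\},
\end{align}
where the first inequality is \eqref{khin} for the signs $z_1$, averaged over the other signs
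and over $l\in[L]$, the second is the induction hypothesis, and the third follows from
convexity and \eqref{lengths}. Lastly, $16\sqrt3<28$.
\end{proof}

The last lemma uses the pinching method of Hayashi and Tomamichel \cite{ht}. Its first
inequality is close to Theorem 8 and Proposition 9 of Ref.~\cite{cglq}.

\begin{lemma}[Good tilts exist]
\label{l-tilt}
For every $r\ge0$, with the infima taken over all the tilts,
\begin{equation}
\inf\big(u+\tfrac12|r-w|^+\big)\le\etr(r),\qquad
\inf\big(u+|r+u-v-w|^+\big)\le\efid(r).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma 1 of Ref.~\cite{ht}, there is a permutation invariant state $\Omega_m$ on $R^m$, with
polynomially many distinct eigenvalues, that commutes with every permutation invariant state
$\sigma$ and satisfies $\sigma\le\mathrm{poly}(m)\,\Omega_m$. Let $\Omega$ be either $\Omega_m$
or $(\rho^R)^{\otimes m}$, and let $\cP$ be the pinching in its eigenspaces. In both cases,
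$\cP$ has polynomially many projectors and fixes $(\rho^R)^{\otimes m}$.

The state $\rho'\equiv\cP(\rho^{\otimes m})$ commutes with $\pi\otimes\Omega$. Let
$\Xi\equiv\rho'(\pi\otimes\Omega)^{-1}$. Since $\rho\le|A|^2\pi^A\otimes\rho^R$, we have
$\Xi\le\exp\{O(m)\}\eye$. Let $\Pi_0$ project on the eigenvalues of $\Xi$ in $[0,1]$, let
$\Pi_l$ project on those in $(2^{l-1},2^l]$ for $l\ge1$, and let $p_l\equiv\tr\,\Pi_l\rho'$.
Fix $\alpha\in(1,2]$ and write $\mathsf D\equiv D_\alpha(\rho^{\otimes m}\|\pi\otimes\Omega)$.
The pinching inequality gives
\begin{equation}
\exp\{(\alpha-1)\mathsf D\}\le\mathrm{poly}(m)\,\tr\,\rho'\,\Xi^{\alpha-1}
\le\mathrm{poly}(m)\sum_lp_l\,2^{(\alpha-1)l}.
\end{equation}
The sum has $O(m)$ nonzero terms. By additivity, $\mathsf D\ge mI_\alpha$ with $I_\alpha>0$, so
for large $m$ the largest term has $l\ge1$. For this $l$, put $p\equiv p_l$ and
$\tau\equiv\Pi_l\rho'/p$. This is a tilt, $\tau$ is permutation invariant, and
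$D(\tau\|\pi\otimes\Omega)\ge l-1-\log p$. Consequently,
\begin{equation}
\label{tilt1}
\alpha u-\frac{\alpha-1}mD(\tau\|\pi\otimes\Omega)\le-\frac{\alpha-1}m\,\mathsf D+o(1).
\end{equation}

For $\Omega=\Omega_m$, we have
$D(\tau\|\pi\otimes\Omega)=mw+D(\tau^{R^m}\|\Omega_m)\le mw+O(\log m)$. With
$s=(\alpha-1)/\alpha\in(0,\frac12]$, \eqref{tilt1} gives
\begin{equation}
\label{tilt2}
\inf\big[u+s(r-w)\big]\le s(r-I_\alpha).
\end{equation}
For $\Omega=(\rho^R)^{\otimes m}$, we have $D(\tau\|\pi\otimes\Omega)=m(v+w)$ and
$\mathsf D=mI_\alpha^\downarrow$. With $s=\alpha-1\in(0,1]$, \eqref{tilt1} gives
\begin{equation}
\label{tilt3}
\inf\big[u+s(r+u-v-w)\big]\le s(r-I_\alpha^\downarrow).
\end{equation}
Both inequalities also hold at $s=0$, by the tilt $\tau=\rho$, $p=1$, $\cP=\mathrm{id}$. Tensor
products of tilts are tilts, so the closure of the set of triples $(u,v,w)$ is convex. The
expressions in brackets are affine in $s$ and in $(u,v,w)$. We maximize \eqref{tilt2} over
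$s\in[0,\frac12]$ and \eqref{tilt3} over $s\in[0,1]$, and exchange the maximum with the infimum
by the minimax theorem. This gives the two claims.
\end{proof}

\begin{thebibliography}{99}

\bibitem{gallager} R.~G. Gallager, A simple derivation of the coding theorem and some
applications, \emph{IEEE Trans. Inf. Theory} 11, 3 (1965).

\bibitem{sgb} C.~E. Shannon, R.~G. Gallager and E.~R. Berlekamp, Lower bounds to error
probability for coding on discrete memoryless channels I, \emph{Inf. Control} 10, 65 (1967).

\bibitem{sharma} N. Sharma, Random coding exponents galore via decoupling, arXiv preprint
(April 2015).

\bibitem{dupuis} F. Dupuis, Privacy amplification and decoupling without smoothing,
\emph{IEEE Trans. Inf. Theory} 69, 7784 (2023).

\bibitem{cdg} H.-C. Cheng, F. Dupuis and L. Gao, Joint state-channel decoupling and one-shot
quantum coding theorem, arXiv:2409.15149.

\bibitem{bcy} M. Berta, H.-C. Cheng and Y. Yao, Tight any-shot quantum decoupling,
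arXiv:2602.17430.

\bibitem{cglq} H.-C. Cheng, L. Gao, S.-B. Li and H. Qiu, Exponential analysis for
trace-distance errors in quantum information theory, arXiv:2611.34468.

\bibitem{yagli-cuff} S. Yagli and P. Cuff, Exact exponent for soft covering, arXiv:1801.00714.

\bibitem{regula-cheng} B. Regula and H.-C. Cheng, Sharp one-shot bounds and optimal exponents
of universal randomness extraction, arXiv:2611.33270.

\bibitem{hpw} X. He, S.~S. Pradhan and A. Winter, On the strong converse exponent and error
exponent of the classical soft covering, arXiv:2409.18307.

\bibitem{li-yao} K. Li and Y. Yao, Reliability function of quantum information decoupling via
the sandwiched R\'enyi divergence, \emph{Commun. Math. Phys.} 405, 160 (2024).

\bibitem{regula-tomamichel} B. Regula and M. Tomamichel, Rethinking quantum smooth entropies:
Tight one-shot analysis of quantum privacy amplification, arXiv:2603.04493.

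\bibitem{rts} J. Radhakrishnan and A. Ta-Shma, Bounds for dispersers, extractors, and
depth-two superconcentrators, \emph{SIAM J. Discrete Math.} 13, 2 (2000).

\bibitem{haroutunian} E.~A. Haroutunian, Bounds for the exponent of the probability of error
for a semicontinuous memoryless channel, \emph{Probl. Peredachi Inf.} 4(4), 37 (1968).

\bibitem{akt} A. Ashikhmin, G. Kramer and S. ten Brink, Extrinsic information transfer
functions: model and erasure channel properties, \emph{IEEE Trans. Inf. Theory} 50, 2657
(2004).

\bibitem{tomamichel} M. Tomamichel, \emph{Quantum Information Processing with Finite
Resources}, Springer (2016).

\bibitem{winter} A. Winter, Tight uniform continuity bounds for quantum entropies,
\emph{Commun. Math. Phys.} 347, 291 (2016).

\bibitem{gpw} B. Groisman, S. Popescu and A. Winter, Quantum, classical, and total amount of
correlations in a quantum state, \emph{Phys. Rev. A} 72, 032317 (2005).

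\bibitem{adhw} A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter, The mother of all
protocols: restructuring quantum information's family tree, \emph{Proc. R. Soc. A} 465, 2537
(2009).

\bibitem{hiai-petz} F. Hiai and D. Petz, The proper formula for relative entropy and its
asymptotics in quantum probability, \emph{Commun. Math. Phys.} 143, 99 (1991).

\bibitem{lpp} F. Lust-Piquard and G. Pisier, Non commutative Khintchine and Paley
inequalities, \emph{Ark. Mat.} 29, 241 (1991).

\bibitem{hm} U. Haagerup and M. Musat, On the best constants in noncommutative
Khintchine-type inequalities, \emph{J. Funct. Anal.} 250, 588 (2007).

\bibitem{ht} M. Hayashi and M. Tomamichel, Correlation detection and an operational
interpretation of the R\'enyi mutual information, \emph{J. Math. Phys.} 57, 102201 (2016).

\end{thebibliography}

\end{document}
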